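# Simultaneously Attainable Gap-free Bounds for Stochastic Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stochastic bandit problem with $N$ actions, horizon $T\ge N$, expected losses in $[-D,D]$ and martingale noise. The noise class may be any class with bounded first moment that is closed downward for the convex order. This covers moment, exponential moment and support conditions, one-sided or two-sided. We determine which gap-free bounds a single strategy can attain on all these models at once, up to an absolute factor and a remainder of order $D(N/T)\ln(eT/N)$. The bounds are given by an explicit formula with one free function, which measures the cost paid on noiseless problems. An explicit index strategy attains each of them, so these strategies form a complete class to the same precision. The only feature of the noise that obstructs adaptation is its lower tail. For an unknown horizon, the result extends to bounds that decrease no faster than $T^{-1/2}$, with a squared logarithm in the remainder.

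## 1. INTRODUCTION

In the multi-armed bandit problem, a forecaster repeatedly selects one of $N$ actions and sees only the loss of that action. A gap-free bound controls the excess of the average loss over $T$ steps, uniformly over a model. For bounded losses the optimal order is $\sqrt{N/T}$; see Vogel (1960), Auer et al. (2002) and Audibert and Bubeck (2009).

Juditsky et al. (2008) treated unbounded losses with conditional second moment at most $\sigma^2$. For nonnegative losses they obtained the rate $\sigma\sqrt{(N/T)\ln N}$. For signed losses they assumed an exponential moment for the lower tail, thresholded the losses from below, and lost a further factor $\ln T$. Their results raise the question of whether the two tails really play different roles. When the model is known they do not: for i.i.d. losses, a known moment bound suffices for the optimal rate (Bubeck et al. (2013), Wei and Srivastava (2021)).

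Tail assumptions, however, cannot be checked from data (Bahadur and Savage (1956)). One therefore wants to know what a single strategy guarantees over many models. This has been studied for particular families. Hadiji and Stoltz (2023) considered bounded losses of unknown range. Genalti et al. (2024) showed that unknown moment parameters have a price. Genalti and Metelli (2026) found this price up to logarithmic factors for moments of order between 1 and 2. Adaptation under additional assumptions is studied by Genalti et al. (2024), Chen et al. (2025) and Do and Nguyen (2026), and scale-free strategies by Gupta et al. (2026).

Here we treat all convex tail conditions together. Given an arbitrary strategy, we record only how much it loses on noiseless problems. From this record we build an index strategy that is at least as good as the given one on every model of Section 2, up to an absolute factor and a remainder of order $D(N/T)\ln(eT/N)$. This is a complete class theorem in the spirit of Wald (1950), and it comes with a formula for the attainable risks. The formula shows that the asymmetry met by Juditsky et al. (2008) is real. For example, suppose that the noise class has bounded variance and that the losses are multiplied by an unknown scale $\sigma$. Then the rate $\sigma\sqrt{N/T}$ is attainable if and only if the noise is uniformly bounded from below.

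Section 2 describes the models and Section 3 contains the results. The strategy is given in Section 4, and the proofs are in Appendix A.

## 2. STATEMENT OF THE PROBLEM

Let $T\ge N\ge2$ and put $r\triangleq N/T$. At time $t$, a strategy $\mathcal U$ selects an action $x_t\in\{1,\dots,N\}$, possibly at random, and observes the loss $\eta_t$. The choice is based on $\mathcal F_{t-1}=\sigma\{x_s,\eta_s: s<t\}$. The average loss is $\Phi_T=T^{-1}\sum_{t=1}^T\eta_t$.

Given $D>0$ and a set $\mathcal P$ of centered laws on $\mathbb R$, we make two assumptions on the losses.

**A1.** There are deterministic $a_1,\dots,a_N\in[-D,D]$ such that $\mathbb E\{\eta_t\mid\mathcal F_{t-1},x_t=k\}=a_k$ a.s.

**A2.** The conditional law of the noise $\eta_t-a_{x_t}$, given $\mathcal F_{t-1}$ and $x_t$, belongs a.s. to $\mathcal P$.

Thus the noise law may depend on the action and on the whole past. We write $\xi\in\mathcal P$ when the law of $\xi$ is in $\mathcal P$. We write $\zeta\preceq\xi$ when $\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\xi)$ for all convex $\varphi:\mathbb R\to\mathbb R$. The third assumption says that a class allowing some noise also allows less noise.

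**A3.** The set $\mathcal P$ is nonempty and $\sup_{\xi\in\mathcal P}\mathbb E|\xi|<\infty$. If $\xi\in\mathcal P$ and $\zeta\preceq\xi$, then $\zeta\in\mathcal P$.

A pair $(D,\mathcal P)$ satisfying A3 is called a *model*. The closure property holds for any family of constraints $\mathbb E\varphi_i(\xi)\le c_i$ with convex $\varphi_i$. Every centered integrable $\xi$ also generates its own class $\{\zeta:\zeta\preceq\xi\}$. The smallest class is the noiseless one, $\{\delta_0\}$.

With $a_{\min}\triangleq\min_ka_k$, the best gap-free bound for $\mathcal U$ on a model is

$$R_T(\mathcal U;D,\mathcal P)\triangleq\sup\{\mathbb E(\Phi_T)-a_{\min}\}, \tag{1}$$

where the supremum is over all loss mechanisms satisfying A1–A2. The problem is to describe the functions $(D,\mathcal P)\mapsto R_T(\mathcal U;D,\mathcal P)$ that can be achieved.

Two characteristics of $\mathcal P$ enter the answer. Put $x_\pm=\max\{\pm x,0\}$ and

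$$\omega\triangleq\inf\Big\{w>0:\ \sup_{\xi\in\mathcal P}\mathbb E\min\{r\xi^2/w,\,|\xi|\}\le w\Big\}, \tag{2}$$

$$J(h)\triangleq\inf\Big\{J\ge0:\ \sup_{\xi\in\mathcal P}\mathbb E(-\xi-J)_+\le h\Big\},\qquad h>0, \tag{3}$$

with $\inf\emptyset=\infty$. The number $\omega$ is the accuracy with which a mean can be estimated from $T/N$ observations. If the variances are at most $\sigma^2$, then $\omega\le\sigma\sqrt r$. The nonincreasing function $J$ tells where the noise can be thresholded from below with bias at most $h$. It depends only on the lower tail.

Finally, a *budget* is a function $b:(0,\infty)\to(0,\infty)$ such that $b(h)$ is nondecreasing and $b(h)/h$ is nonincreasing. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3. RESULTS

For a budget $b$ define

$$\Psi_b(D,\mathcal P)\triangleq\min\{D,\omega\}+\frac NT\,b(D)+\int_0^De^{-b(h)/J(h)}\,dh. \tag{4}$$

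The integrand is 0 if $J(h)=0$ and 1 if $J(h)=\infty$.

**Theorem 1.** For every strategy $\mathcal U$ and every $T\ge N$ there is a budget $b$ such that, for all models $(D,\mathcal P)$,

$$R_T(\mathcal U;D,\mathcal P)\ge\frac1{80}\Psi_b(D,\mathcal P). \tag{5}$$

One can take

$$b(h)=\frac{16h}{r}\inf_{0<g\le h}\frac{R_T(\mathcal U;g,\{\delta_0\})}{g}. \tag{6}$$

The bound remains true if the supremum in (1) is restricted to independent actions with i.i.d. losses.

**Theorem 2.** Let $T\ge N$, let $b$ be a budget, and let $\mathcal U_b$ be the strategy of Section 4, which uses only $N$, $T$ and $b$. Then, for all models $(D,\mathcal P)$,

$$R_T(\mathcal U_b;D,\mathcal P)\le C\big\{\Psi_b(D,\mathcal P)+Dr\ln(e/r)\big\}. \tag{7}$$

Together, these give the complete class theorem.

**Theorem 3.** (i) For every strategy $\mathcal U$ and every $T\ge N$, the budget (6) satisfies, for all models,

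$$R_T(\mathcal U_b;D,\mathcal P)\le C\big\{R_T(\mathcal U;D,\mathcal P)+Dr\ln(e/r)\big\}. \tag{8}$$

(ii) Let $(\mathcal U^{(t)})_{t\ge N}$ be any strategies, one for each horizon. There is a single strategy $\mathcal U^*$, which does not use the horizon, such that for all $T\ge N$ and all models

$$R_T(\mathcal U^*;D,\mathcal P)\le C\Big\{\max_{N\le t\le T}\sqrt{t/T}\,R_t(\mathcal U^{(t)};D,\mathcal P)+Dr\ln^2(e/r)\Big\}. \tag{9}$$

*Remark 1.* If $\mathcal P$ contains the uniform law on $\{-s,s\}$, then $\omega\ge s\sqrt r$, so the remainders are of lower order as $T/N\to\infty$. If $s\ge D$, they can be dropped for all $T\ge N$.

*Remark 2.* The first term of (4) must be paid even when the model is known. The second is the cost of examining actions that look bad, and does not depend on the noise. The third is the cost of abandoning an optimal action whose rare large gains have not yet appeared. Only the last two compete, and neither involves the upper tail. In this sense, adaptation to the upper tail is always free.

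*Remark 3.* A whole function is needed as the parameter. Suppose that $\Psi_{b'}\le K\Psi_b$ on all models, with $K\ge1$. Then $b'\le Kb$, and

$$b(h)\le(33K)^2\max\{2b'(h),h\}\quad\text{whenever}\quad rb(h)\le h/(33K).$$

Questions of adaptation now reduce to the choice of $b$ in (4). We give two applications. Let $\sigma\mathcal P=\{\sigma\xi:\xi\in\mathcal P\}$, and define the minimax risk for an unknown scale by

$$R^{\rm sc}_T(\mathcal P)\triangleq\inf_{\mathcal U}\sup_{\sigma>0}\sigma^{-1}R_T(\mathcal U;\sigma,\sigma\mathcal P).$$

**Corollary 1.** Let $\mathcal P$ satisfy A3. Put $h^*=\inf\{h>0: rJ(h)\le h^2\}$ and $\psi=\min\{1,\omega+h^*\}$. Then

$$c\psi\le R^{\rm sc}_T(\mathcal P)\le C\{\psi+r\ln(e/r)\}. \tag{10}$$

The bound $C(\psi+\sqrt r)$ is attainable without knowing $T$. If $\mathcal P$ has bounded variance and $N$ is fixed, then $R^{\rm sc}_T(\mathcal P)=O(\sqrt{N/T})$ if and only if the laws in $\mathcal P$ are uniformly bounded from below.

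As $T/N\to\infty$, this gives the following exact orders. In the first row the constants depend on $p,q>1$.

| Conditions defining $\mathcal P$ | Order of $R^{\rm sc}_T(\mathcal P)$ |
|---|---|
| $\mathbb E\xi_+^p\le1,\ \ \mathbb E\xi_-^q\le1$ | $(N/T)^{(p-1)/p}+(N/T)^{(q-1)/(2q-1)}$ |
| $\mathbb E\xi^2\le1,\ \ \mathbb Ee^{-\xi}\le2$ | $\sqrt{(N/T)\ln(T/N)}$ |
| $\mathbb E\xi^2\le1,\ \ \xi\ge-1$ | $\sqrt{N/T}$ |

**Corollary 2.** Let $\mathcal P$ consist of all centered laws with variance at most 1. For every $\Lambda\ge1$, up to absolute factors,

$$\inf_{\mathcal U}\sup_{1\le\sigma\le\Lambda}\sigma^{-1}R_T(\mathcal U;\sigma,\sigma\mathcal P)\asymp\min\{\sqrt{\Lambda r},\,r^{1/3}\}. \tag{11}$$

The upper bound is attainable without knowing $T$.

In the setting of Juditsky et al. (2008), Corollary 2 with $\Lambda=1$ gives $C\sigma\sqrt{N/T}$ for known $\sigma$, with no condition on the sign or the lower tail. The last row of the table gives the same bound for nonnegative losses with $\sigma$ unknown. The middle row shows that, for an exponential lower tail of unknown scale, a logarithmic factor is unavoidable. Our absolute constants, unlike theirs, are large.

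For $p=q\le2$, the first row agrees with Genalti and Metelli (2026), whose upper bound has logarithmic factors and assumes i.i.d. losses and a known horizon. The change of measure behind the third term of (4) is that of Hadiji and Stoltz (2023) and Genalti et al. (2024). A related notion of budget, defined on problems with a deterministic optimal action, is used by Do and Nguyen (2026). What is new here is that this obstruction and the classical one account for all the constraints, over all models at once and with absolute constants.

We note the limits of the results. Theorem 1 does not apply to classes that violate A3, such as Gaussian or symmetric noise. Bounds involving individual gaps are not described. We do not claim that the remainders in (7)–(9) are sharp.

## 4. DEFINITION OF THE STRATEGY

Put $m=\lceil T/N\rceil$ and, for $1\le n<3m$,

$$G_n=512\,\lceil\log_2(3m/n)\rceil,\qquad B_n=\sup\{h>0:\ 8b(h)>nh\}\in[0,\infty], \tag{12}$$

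where $\sup\emptyset=0$. Since $b(h)/h$ is nonincreasing,

$$0<h<B_n\ \Rightarrow\ nh<8b(h),\qquad h>B_n\ \Rightarrow\ nh\ge8b(h). \tag{13}$$

Suppose that action $k$ has been chosen $n$ times. Let $\bar\eta_{k,n}$ be the mean of its losses, and $V_{k,n}$ the sum of their squared deviations from this mean. Its index $I_k(n)$ is defined in three stages.

- *Initial stage.* If $n=0$, or if $n<3m$ and $n<G_n$, then $I_k(n)=-\infty$.
- *Main stage.* If $G_n\le n<3m$, then
$$I_k(n)=\bar\eta_{k,n}-\frac{\sqrt{G_nV_{k,n}}}{n}-B_n. \tag{14}$$
- *Final stage.* If $n\ge3m$, form $j=\lfloor n/m\rfloor$ consecutive blocks of length $m$ from the first $jm$ losses. Then $I_k(n)$ is the median, that is, the $\lceil j/2\rceil$-th smallest, of the block means.

The strategy $\mathcal U_b$ runs as follows.

1. Set $n_1=\dots=n_N=0$.
2. For $t=1,\dots,T$:
   - (a) choose as $x_t$ the smallest $k$ that minimizes $I_k(n_k)$;
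   - (b) observe $\eta_t$, increase $n_{x_t}$ by one, and update this index.

The second term of (14) combines the confidence levels of Audibert and Bubeck (2009) with an empirical variance, as in Audibert et al. (2009). The median of means goes back to Nemirovski and Yudin (1983). The budget acts only through $B_n$. A linear budget amounts to forced exploration, and a constant budget gives a bonus proportional to $1/n$, as in Liu et al. (2019). Thresholding from below appears only in the analysis, which is why one strategy can serve for all functions $J$.

## Appendix A. PROOFS

We begin with a remark on the convex order. To check $\zeta\preceq\xi$ for centered variables, we may subtract a supporting line at 0 from $\varphi$. So it suffices to take convex $\varphi\ge0$ with $\varphi(0)=0$. For such $\varphi$,

$$\mathbb E\varphi(\xi)=\mathbb E\varphi(\xi_+)+\mathbb E\varphi(-\xi_-),\qquad \varphi(y)\le\mathbb E\varphi(\xi_+)\ \text{ for }0\le y\le\mathbb E\xi_+. \tag{A.1}$$

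The inequality follows from Jensen's inequality and the monotonicity of $\varphi$ on $[0,\infty)$. Note also that $\mathbb E\xi_+=\mathbb E\xi_-=\mathbb E|\xi|/2$. In what follows, $n_k$ is the number of times action $k$ is chosen up to time $T$.

### A.1 Proof of Theorem 1

Put $\rho(g)=TR_T(\mathcal U;g,\{\delta_0\})$, so that (6) reads

$$b(h)=\frac{16h}{N}\inf_{0<g\le h}\frac{\rho(g)}g.$$

The function $\rho$ is nondecreasing. Some action is chosen at time 1 with probability at most $1/2$. Giving it loss 0 and all other actions loss $g$ shows that $\rho(g)\ge g/2$. Hence $b>0$.

Clearly $b(h)/h$ is nonincreasing. To see that $b$ is nondecreasing, let $h<h'$ and $g\le h'$. If $g\le h$, then $h'\rho(g)/g\ge h\rho(g)/g\ge Nb(h)/16$. If $g>h$, then $h'\rho(g)/g\ge\rho(h)\ge Nb(h)/16$. Thus $b$ is a budget.

Fix a model and let $R$ be the supremum (1) restricted to i.i.d. losses. We bound the three terms of (4) in terms of $R$.

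*The second term.* Since $\delta_0\in\mathcal P$,

$$rb(D)\le16\rho(D)/T\le16R. \tag{A.2}$$

*The third term.* Let $h\le D$ and $0<J<J(h)$. There is $\xi\in\mathcal P$ with $\mathbb E(-\xi-J)_+>h$. Let $\zeta$ equal $-J$ with probability $\pi=h/(h+J)$, and $h$ otherwise. It is centered.

We check that $\zeta\preceq\xi$. Since $\mathbb E\xi_+=\mathbb E\xi_->h$, (A.1) gives $\varphi(h)\le\mathbb E\varphi(\xi_+)$. By convexity, $\varphi(x)\ge(|x|/J)\varphi(-J)$ for $x\le-J$. Therefore

$$\mathbb E\varphi(-\xi_-)\ge(h/J)\varphi(-J)\ge\pi\varphi(-J).$$

Adding the two inequalities gives $\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\xi)$. So $\zeta\in\mathcal P$.

We claim that

$$R\ge\frac h8\,e^{-b(h)/(2J)}. \tag{A.3}$$

Let $\nu=\inf_{g\le h/2}\rho(g)/g$. If $\nu\ge T/4$, then $TR\ge\rho(h/2)\ge hT/8$, and (A.3) holds.

Otherwise take $g\le h/2$ with $\rho(g)/g<T/4$. Let $\mathbb E_0$ refer to the noiseless problem with $a_1=0$ and $a_2=\dots=a_N=g$. Some $k\ge2$ satisfies

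$$\mathbb E_0n_k\le\frac{\rho(g)}{(N-1)g}\le\min\Big\{\frac T4,\ \frac{2\rho(g)}{Ng}\Big\}.$$

Now give action $k$ i.i.d. losses distributed as $g-h+\zeta$, and leave the other actions unchanged. This problem belongs to the model, and action $k$ is better than every other one by at least $h/2$. Until $\zeta$ takes the value $-J$, the observations are those of the noiseless problem. Hence

$$TR\ge\frac h2\,\mathbb E_0\big[(T-n_k)(1-\pi)^{n_k}\big].$$

We have $1-\pi\ge e^{-h/J}$, and $n_k\le2\mathbb E_0n_k$ with probability at least $1/2$. It follows that

$$R\ge\frac h8\exp\Big(-\frac{4h\rho(g)}{NgJ}\Big).$$

Let $\rho(g)/g\to\nu$. Since $4h\nu/N=b(h/2)/2\le b(h)/2$, we obtain (A.3).

Letting $J\uparrow J(h)$ gives $e^{-b(h)/J(h)}\le(8R/h)^2$. This also holds when $J(h)=0$. Thus

$$\int_0^De^{-b(h)/J(h)}dh\le\int_0^\infty\min\{1,(8R/h)^2\}\,dh=16R. \tag{A.4}$$

*The first term.* We adapt the argument of Auer et al. (2002). Let $0<w<\min\{D,\omega\}$. There is $\xi\in\mathcal P$ with $v\triangleq\mathbb E\min\{r\xi^2/w,|\xi|\}>w$. Let $f$ be $r\xi/w$ clipped to $[-1,1]$. Then $\mathbb E\xi f=v$ and $\mathbb Ef^2\le rv/w$.

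Put $\theta=w/(4v)<1/4$. Let $\xi'$ have density

$$\ell=1-\theta(f-\mathbb Ef)\in[1/2,\,3/2]$$

with respect to the law of $\xi$. Then $\mathbb E\xi'=-w/4$, and the Kullback divergence satisfies

$$\mathrm{KL}(\xi\,\|\,\xi')\le\mathbb E\frac{(\ell-1)^2}{\ell}\le\frac{2\theta^2rv}{w}\le\frac r8.$$

Since $w/4\le\mathbb E\xi_+$, convexity and (A.1) give

$$\mathbb E\varphi\Big(\frac{\xi'+w/4}{3}\Big)\le\frac{\mathbb E\varphi(\xi')+\varphi(w/4)}3\le\frac56\,\mathbb E\varphi(\xi).$$

So $(\xi'+w/4)/3\in\mathcal P$. Also $\xi/3\in\mathcal P$.

When all actions have i.i.d. losses distributed as $\xi/3$, some $k$ satisfies $\mathbb En_k\le T/N$. Replace the losses of this action by copies of $\xi'/3$, whose mean is $-w/12$. The divergence between the laws of the two trajectories is at most $(T/N)(r/8)=1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. In the new problem, therefore, $\mathbb En_k\le3T/4$, and $R\ge w/48$.

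Thus $\min\{D,\omega\}\le48R$. Adding (A.2) and (A.4) proves (5). □

### A.2 Proof of Theorem 2

Fix $w>\omega$ and one action. Let $t_i$ be the time of its $i$-th choice, and $\xi_i$ the noise at that time. If it is chosen fewer than $i$ times, put $t_i=T+1$ and $\xi_i=0$. The $t_i$ are stopping times for the filtration $\mathcal H_t=\sigma\{\mathcal F_{t-1},x_t\}$, where $\mathcal H_{T+1}=\mathcal F_T$. Put $\mathcal G_{i-1}=\mathcal H_{t_i}$.

Then $(\xi_i)_{i\ge1}$ is a martingale difference sequence for $(\mathcal G_i)$. For $h>0$ and $J>J(h)$ it satisfies

$$\mathbb E\big\{\min\{r\xi_i^2/w,|\xi_i|\}\mid\mathcal G_{i-1}\big\}\le w,\qquad\mathbb E\{(-\xi_i-J)_+\mid\mathcal G_{i-1}\}\le h. \tag{A.5}$$

Put

$$S_n=\sum_{i\le n}\xi_i,\qquad Q_n=\sum_{i\le n}\xi_i^2,\qquad V_n=Q_n-S_n^2/n.$$

For the observed values of $n$, $V_n$ is the quantity $V_{k,n}$ in (14). Let $M_j$ be the median of the first $j$ block means of $(\xi_i)$. Define

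$$W=\max_{1\le n<3m}\big(|S_n|+\sqrt{G_nQ_n}\big),\qquad Y=\sum_{j\ge3}(j+1)\,(|M_j|-56w)_+.$$

We also write $u_j=3m2^{-j}$ for $j\ge0$. Then $G_n=512(j+1)$ for $u_j/2\le n<u_j$. Note that $1/r\le m\le2/r$.

**Lemma 1.** Let $\mu(u)=7w\sqrt{u/r}$. For $n\le3m$ and every stopping time $\tau$, on $\{\tau<\infty\}$,

$$\mathbb E\Big\{\max_{i\le n}|S_{\tau+i}-S_\tau|\ \Big|\ \mathcal G_\tau\Big\}\le\mu(n). \tag{A.6}$$

Moreover, $\mathbb EW\le Cw/r$ and $\mathbb EY\le Cw$.

*Proof.* Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le w/r\}$. By (A.5), the conditional expectations of $(\xi_i')^2$ and $|\xi_i''|$ are at most $w^2/r$ and $w$, respectively. Center both parts conditionally. Doob's inequality for the first part and the triangle inequality for the second bound the left side of (A.6) by $2w\sqrt{n/r}+2nw$. This is at most $\mu(n)$ because $nr\le6$.

Similarly, $\sqrt{Q_n}\le(\sum_{i\le n}(\xi_i')^2)^{1/2}+\sum_{i\le n}|\xi_i''|$ gives $\mathbb E\sqrt{Q_n}\le\mu(n)$. Since $Q_n$ is nondecreasing,

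$$\mathbb EW\le\mu(3m)+\sum_{j\ge0}\sqrt{512(j+1)}\,\mu(u_j)\le Cw/r.$$

By (A.6), each block mean exceeds $y$ in absolute value with conditional probability at most $7w/y$. If $|M_j|>y$, this happens for at least $l=\lceil j/2\rceil$ of the $j$ blocks. Thus

$$\mathbb P(|M_j|>y)\le2^j(7w/y)^l\le(28w/y)^l.$$

For $j\ge3$ we have $l\ge2$, and integration over $y\ge56w$ gives $\mathbb E(|M_j|-56w)_+\le56w\,2^{-j/2}$. Summation over $j$ gives the bound on $\mathbb EY$. □

The next lemma is the main step. It shows that, apart from a term governed by $w$, an index in the main stage is too high only with the probability that appears in (4).

**Lemma 2.** Let $H$ be the maximum of 0 and the quantities

$$S_n/n-\sqrt{G_nV_n}/n-B_n,\qquad G_n\le n<3m.$$

For every $h>0$,

$$\mathbb P(H>2h)\le e^{-b(h)/J(h)}+C(w/h)^2. \tag{A.7}$$

*Proof.* We may assume $J(h)<\infty$. Fix $J>J(h)$. For all real $x$,

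$$e^{x-x^2}\le1+\max\{x,-1/2\}.$$

For $x\ge-1/2$ this is the inequality $\ln(1+x)\ge x-x^2$ used by Cesa-Bianchi et al. (2007). For $x<-1/2$ the left side is less than $e^{-3/4}<1/2$.

Let $0<\lambda\le1/(2J)$. Taking $x=\lambda\xi_i$, we get

$$e^{\lambda\xi_i-\lambda^2\xi_i^2}\le1+\lambda\xi_i+\lambda(-\xi_i-J)_+.$$

By (A.5), the process

$$Z_n(\lambda)=\exp\{\lambda(S_n-nh)-\lambda^2Q_n\}$$

is therefore a positive supermartingale starting from 1. By Ville's inequality it reaches $e^z$ with probability at most $e^{-z}$.

Suppose that $H>2h$, and let $n$ attain the maximum. Then $S_n>2nh$, $S_n^2\ge G_nV_n$ and $S_n/n>B_n$. From (13) and $n\ge G_n$ we obtain

$$S_n\ge8b(S_n/n)\ge8b(h),\qquad Q_n=V_n+S_n^2/n\le2S_n^2/G_n. \tag{A.8}$$

Consequently,

$$\ln Z_n(\lambda)\ge\frac{\lambda S_n}2-\frac{2\lambda^2S_n^2}{G_n}\ge\frac{\lambda S_n}4\qquad\text{whenever }\lambda S_n\le G_n/8. \tag{A.9}$$

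*Case 1: $S_n\le JG_n/4$.* Take $\lambda=1/(2J)$. By (A.8) and (A.9), $\ln Z_n(\lambda)\ge b(h)/J$. So this case has probability at most $e^{-b(h)/J}$.

*Case 2: $S_n>JG_n/4$.* Let $j\ge0$ be such that $u_j/2\le n<u_j$. Then $S_n>u_jh$, so for some $i\ge0$ we have

$$s<S_n\le2s,\qquad s\triangleq2^iu_jh.$$

Let $F_{ij}$ be the event that Case 2 occurs with these $i$ and $j$, and put $G=512(j+1)$. We bound $\mathbb P(F_{ij})$ in two ways.

First take the deterministic value $\lambda=G/(16s)$. On $F_{ij}$ we have $\lambda\le G/(8S_n)<1/(2J)$. So either $F_{ij}$ is empty or $Z(\lambda)$ is a supermartingale. By (A.9), $\ln Z_n(\lambda)\ge G/64$ on $F_{ij}$. Hence

$$\mathbb P(F_{ij})\le e^{-8(j+1)}. \tag{A.10}$$

The second bound uses successive crossings, as in Hoffmann-Jørgensen (1974). On $F_{ij}$, (A.8) gives

$$\max_{l\le n}|\xi_l|\le\sqrt{Q_n}\le2s\sqrt{2/G}\le s/8.$$

Let $\tau_0=0$, and let $\tau_{l+1}$ be the first time after $\tau_l$ at which $S$ is at least $S_{\tau_l}+s/8$. On $F_{ij}$, if $\tau_l\le n$, then $S_{\tau_l}\le ls/4$. Since $S_n>s$, induction gives $\tau_4\le n<u_j$. Four applications of (A.6) and Markov's inequality yield

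$$\mathbb P(F_{ij})\le\big(8\mu(u_j)/s\big)^4. \tag{A.11}$$

Take the geometric mean of (A.10) and (A.11), and use $ru_j\ge2^{-j}$:

$$\mathbb P(F_{ij})\le e^{-4(j+1)}\frac{56^2w^2}{4^i\,ru_j\,h^2}\le C\,4^{-i}\,(2e^{-4})^j\,(w/h)^2.$$

Summing over $i,j\ge0$, adding Case 1, and letting $J\downarrow J(h)$ proves (A.7). □

We now complete the proof of the theorem. Attach a subscript $k$ to the variables $W,Y,H$ of action $k$, and a subscript $*$ to those of a fixed optimal action. At every time, the index of that action is at most $a_{\min}+H_*+56w+Y_*$. Put

$$L=\min\{H_*,2D\}+56w+Y_*.$$

By Lemmas 1 and 2,

$$\mathbb EL\le2\int_0^D\mathbb P(H_*>2h)\,dh+Cw\le2\int_0^De^{-b(h)/J(h)}dh+Cw. \tag{A.12}$$

Here we used that the integral of $\min\{1,C(w/h)^2\}$ over $h>0$ is an absolute multiple of $w$.

Consider an action with $d_k\triangleq a_k-a_{\min}\in(0,2D]$ and $n_k\ge1$. Put $n=n_k-1$. When this action was last chosen, its index was minimal. Hence

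$$d_k\le H_*+56w+Y_*+a_k-I_k(n). \tag{A.13}$$

There are four cases.

1. In the initial stage, $n\le G_1$, so $nd_k\le2DG_1$.
2. In the main stage with $B_n>d_k/2$, (13) gives $nd_k\le16b(d_k/2)\le16b(D)$.
3. In the main stage with $B_n\le d_k/2$, we have $a_k-I_k(n)\le W_k/n+d_k/2$. Then (A.13) gives $nd_k\le2nL+2W_k$.
4. In the final stage, $a_k-I_k(n)\le|M_{\lfloor n/m\rfloor}|\le56w+mY_k/n$. Then (A.13) gives $nd_k\le nL+56wn+mY_k$.

In the last two cases, $H_*$ can be replaced by $\min\{H_*,2D\}$ because $d_k\le2D$. Summing over $k$, and adding the last choice of each action, we get

$$\sum_kn_kd_k\le2ND(G_1+1)+16Nb(D)+2TL+56wT+\sum_k(2W_k+mY_k).$$

By A1, the expectation of the left side is $T(\mathbb E(\Phi_T)-a_{\min})$. Use Lemma 1, (A.12) and $G_1\le C\ln(e/r)$, and let $w\downarrow\omega$. This proves (7) with $\omega$ in place of $\min\{D,\omega\}$. If $\omega>D$, then (7) follows from the trivial bound $R_T\le2D$. □

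### A.3 Proof of Theorem 3

Part (i) follows from (5) and (7).

For (ii), divide time into epochs of lengths $N,N,2N,4N,\dots$ In an epoch of length $t$, start afresh the strategy that part (i) associates with $\mathcal U^{(t)}$ and horizon $t$. The proof of Theorem 2 is unchanged when the filtration includes the earlier epochs. An unfinished epoch contributes no more than a complete one, since the gaps are nonnegative.

Every epoch begun by time $T\ge N$ has length at most $T$. With $T_j=2^jN$, we obtain

$$TR_T(\mathcal U^*;D,\mathcal P)\le C\sum_{j\ge0:\,T_j\le T}\big\{T_jR_{T_j}(\mathcal U^{(T_j)};D,\mathcal P)+DN(j+1)\big\}.$$

Over this range, $\sum_j\sqrt{T_j}\le C\sqrt T$ and $\sum_j(j+1)\le C\ln^2(e/r)$. This gives (9). □

### A.4 Proof of Corollary 1

The characteristics of $\sigma\mathcal P$ are $\sigma\omega$ and $h\mapsto\sigma J(h/\sigma)$.

*Lower bound.* Suppose that a strategy has risk at most $\kappa\sigma$ for every $\sigma$. By Theorem 1, its budget satisfies $rb(u)\le80\kappa u$ for all $u$. Taking $\sigma=1$, we get

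$$\min\{1,\omega\}+\int_0^1\exp\Big(-\frac{80\kappa u}{rJ(u)}\Big)du\le80\kappa.$$

Let $0<h<\min\{1,h^*\}$, so that $rJ(h)>h^2$. Either $80\kappa\ge h$, or the integrand is at least $1/e$ on $(0,h]$. In both cases $80\kappa\ge h/e$. This proves the left inequality in (10).

*Upper bound.* Take $h=h^*+r$ and $b(u)=hu/r$. For $u\ge h$ we have $J(u)\le h^2/r$, so $b(u)/J(u)\ge u/h$. Hence $\Psi_b(\sigma,\sigma\mathcal P)\le\sigma(\omega+3h)$. Theorem 2 and the trivial bound $2\sigma$ give the right inequality in (10).

*Unknown horizon.* Let $r'\le r$. If $w$ satisfies the condition in (2) for $r'$, then $w\sqrt{r/r'}$ satisfies it for $r$. The same holds for the condition defining $h^*$. So $\sqrt T\,\psi$ is nondecreasing in $T$. Since $r\ln^2(e/r)\le C\sqrt r$, Theorem 3(ii) gives the bound $C(\psi+\sqrt r)$.

*Bounded variance.* Here $\omega=O(\sqrt r)$. If all $\xi\in\mathcal P$ satisfy $\xi\ge-J_0$ a.s., then $h^*\le\sqrt{rJ_0}$. Conversely, suppose that $h^*<K\sqrt r$ along a sequence $r\to0$. Then $J(K\sqrt r)\le K^2$ along it, so $J(h)\le K^2$ for all $h>0$. This forces $\xi\ge-K^2$ a.s. for every $\xi\in\mathcal P$.

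*The table.* In the first row, $(x-J)_+\le x_+^q/J^{q-1}$ gives $J(h)\le h^{-1/(q-1)}$. For large $J$, the class contains the centered two-point law with mass $(2J)^{-q}$ at $-2J$. This gives a lower bound on $J(h)$ of the same order, so $h^*\asymp r^{(q-1)/(2q-1)}$.

Put $p'=\min\{p,2\}$ and $q'=\min\{q,2\}$. For $1\le\alpha\le2$ we have $\min\{rx^2/w,|x|\}\le(r/w)^{\alpha-1}|x|^\alpha$. Applying this to each tail gives $\omega\le2\max\{r^{1-1/p'},r^{1-1/q'}\}$. For small $r$, the centered two-point law with mass $r$ at $r^{-1/p}$ gives $\omega\ge r^{1-1/p}$. Since $(q-1)/(2q-1)<\min\{1/2,\,1-1/q\}$, the first row follows.

In the other two rows $\omega=\sqrt r$. In the second, $\mathbb E(-\xi-J)_+\le2e^{-J}$. For large $J$ the class also contains the centered two-point law with mass $e^{-4J}$ at $-2J$. Thus $J(h)\asymp\ln(1/h)$ as $h\to0$, and $h^*\asymp\sqrt{r\ln(1/r)}$. In the third row $J\le1$, so $h^*\le\sqrt r$. □

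### A.5 Proof of Corollary 2

For this class $\omega=\sqrt r$ and $J(u)\le1/(4u)$. For $J\ge1/2$, the class contains the law with mass $1/(8J^2)$ at each of $\pm2J$ and the remaining mass at 0. Hence $J(u)\ge1/(16u)$ for $u\le1/8$.

Corollary 1 gives the upper bound $Cr^{1/3}$. The constant budget $b=\sqrt{\Lambda/r}$ gives, for $1\le\sigma\le\Lambda$,

$$\Psi_b(\sigma,\sigma\mathcal P)\le\sigma\sqrt r+\sqrt{\Lambda r}+\sigma^2/(4b)\le3\sigma\sqrt{\Lambda r}.$$

Theorem 2 now gives the upper bound in (11), and Theorem 3(ii) removes the knowledge of $T$.

Conversely, suppose that a strategy has risk at most $\kappa\sigma$ for $\sigma=1$ and $\sigma=\Lambda$. By Theorem 1, its budget satisfies

$$b(\Lambda u)\le\frac{80\kappa}r\max\{1,\Lambda u\},\qquad\int_0^1\exp\Big(-\frac{b(\Lambda u)}{\Lambda J(u)}\Big)du\le80\kappa.$$

Put $h=240\kappa$. If $h>1/8$, there is nothing to prove. Otherwise, since the integrand is nonincreasing, its value at $h$ is at most $1/3$. Thus $b(\Lambda h)\ge\Lambda J(h)\ge\Lambda/(16h)$. This gives $h^2\max\{1/\Lambda,h\}\ge3r/16$, and so $\kappa\ge c\min\{\sqrt{\Lambda r},r^{1/3}\}$. □

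### A.6 Proof of Remark 3

Since $\Psi_b(h,\{\delta_0\})=rb(h)$, we have $b'\le Kb$.

Let $rb(h)\le h/(33K)$ and put $J_0=\max\{2b'(h),h\}$. Take $D=h$, and let $\mathcal P$ be generated by the centered law on $\{h,-J_0\}$. Then $\omega\le\sqrt{rhJ_0}$ and $J\le J_0$. Also $J(u)\ge J_0/2\ge b'(u)$ for $u<h/4$.

Put $y=J_0/b(h)$. Using $b(u)\ge ub(h)/h$ for $u\le h$, we obtain

$$\frac h{11}\le\frac h{4e}\le\Psi_{b'}(h,\mathcal P)\le K\Psi_b(h,\mathcal P)\le Kh\Big(\sqrt y+\frac1{33K}+y\Big).$$

Therefore $\sqrt y+y\ge2/(33K)$, which implies $y\ge(33K)^{-2}$. □
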